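\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dyad}[1]{|#1\rangle\langle #1|}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\ev}[2]{\langle #2|#1|#2\rangle}

\title{The cost of distributed quantum state tomography\\ with and without classical feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A state shared by $M$ quantum processors can be reconstructed without remote entanglement. For rank $r$, dimension $d$ and trace-norm error $\epsilon$, the known guarantee uses $\mathcal O(2^Mdr^2\log d/\epsilon^2)$ copies. We determine how much of the factor $2^M$ is necessary. With classical feedback between the nodes, it can be replaced by $\prod_j(1+d_j^{-1/2})$, where $d_j$ is the dimension of node $j$. Once every node has $2\log_2M$ qubits, the sample complexity is $\Theta(dr^2/\epsilon^2)$ at every rank, the same as for unrestricted single-copy measurements. Without feedback, an exponential cost remains however large the nodes are, but its base is an explicit constant $\gamma\approx1.243$ rather than $2$. For the same node sizes, ranks $3\le r\le\max_jd_j$ and small $\epsilon$, the nonadaptive sample complexity is $\Theta(\gamma^Mdr^2/\epsilon^2)$. We also show that nodes of logarithmic size are necessary to attain the global rate at every rank.
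\end{abstract}

\section{Introduction}

One route to larger quantum computers is to link several small processors. The links tend to be the least reliable part of such a machine. A characterization protocol should therefore not use them, and should rely only on operations inside each node and on classical communication. This raises the question of how many additional samples the restriction costs.

The benchmark is tomography with arbitrary measurements on one copy at a time. Learning a $d$-dimensional state of rank $r$ to trace-norm error $\epsilon$ then takes $\Theta(dr^2/\epsilon^2)$ copies, whether or not the measurements are adaptive \cite{Guta,Chen,NZ}. For $M$ nodes of dimensions $d_j$, M\"attig-V\'asquez, Delgado and Pereira \cite{MDP} analyzed projected least-squares (PLS) tomography \cite{Guta} with a 2-design at each node. Their main theorem gives the sample complexity
\begin{equation}
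\mathcal O\Big(\frac{r^2\log d}{\epsilon^2}\prod_{j=1}^M(2d_j-1)\Big),\label{eq:old}
\end{equation}
so each large node doubles the cost.

Other approaches avoid this factor in special situations. Cho and Kim \cite{CK} reach the global rate, up to a logarithm later removed by Zhao \cite{Zhao}, using overlapping blocks of $\mathcal O(\log\log d)$ qubits. Their gates cross every cut, and their bound acquires a factor $2^\ell$ when the circuit splits into $\ell$ disconnected regions. For pure states, Pauli measurements need only $\tilde{\mathcal O}(d/\epsilon^2)$ copies \cite{Grewal}. At full rank, disjoint blocks of logarithmic size give $\mathcal O(d^3/\epsilon^2)$ \cite{CK}, whereas single-qubit measurements on $n$ qubits need $\tilde\Theta(10^n/\epsilon^2)$ \cite{ADLY1,ADLY2}. To our knowledge, it was not known whether the exponential factor is necessary between these two extremes of rank.

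In this work we show that the answer depends on classical feedback. We give an adaptive protocol that replaces $2d_j-1$ in Eq.~\eqref{eq:old} by less than $d_j+\sqrt{d_j}$. We also give a nonadaptive protocol that replaces it by $\gamma d_j+\mathcal O(\log d_j)$, with $\gamma\approx1.243$. The factor $\log d$ disappears from both as soon as one node has dimension at least $\log d$. For nodes of at least $2\log_2M$ qubits, both protocols are optimal up to universal constants in the ranges given in Corollary~\ref{cor:tight}. In particular, at high accuracy adaptivity saves a factor exponential in $M$ on the class of all rank-three states. Exponential savings were previously known for specially structured families \cite{Goldar}.

We build on several existing ideas. Sampling mutually unbiased bases (MUBs) with unequal probabilities, and combining a reference basis with bases unbiased to it, are used in shadow estimation \cite{ZLZ,WC,PTJ}. So is optimizing the dual frame of an overcomplete measurement \cite{Innocenti,Fischer,Caprotti}. Choosing local bases in sequence so that a given state has flat statistics appears in state certification \cite{GHO}. Tomography requires small variance in all directions at once, and we obtain it by combining such local choices with matrix multiplicative weights \cite{TRW}.

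\section{Tomographic Protocol}\label{sec:protocol}

Node $j$ has dimension $d_j=2^{n_j}\ge2$, the total dimension is $d=\prod_jd_j$, and node $M$ is a largest one. We receive $N$ independent copies of an unknown state $\rho$ and measure them one at a time. A protocol is \emph{separable} if each of its positive operator-valued measures (POVMs) can be refined to one whose elements are multiples of projectors onto product vectors. This includes local operations with classical communication. A protocol is \emph{nonadaptive} if the POVM applied to a copy, which may be random, does not depend on the outcomes from other copies. Logarithms are natural unless a base is shown, $\norm{\cdot}_p$ is the Schatten norm, and $c,C$ denote positive universal constants.

The basic object is a way of measuring one node that has small variance in a prescribed direction. A \emph{node rule of cost $\kappa$} on $\mathbb C^q$ assigns measurably to every density matrix $\tau$ a POVM $E(dy)$ and Hermitian matrices $Y(y)$ such that
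\begin{align}
\int\Tr[E(dy)A]\,Y(y)&=A\quad\text{for every matrix }A,\label{eq:a}\\
\int\Tr[\tau Y(y)^2]\,E(dy)&\preceq\kappa\I,\label{eq:b}\\
\norm{Y(y)}_\infty&\le\kappa.\label{eq:c}
\end{align}
The \emph{weight} $\tau$ is chosen by the experimenter and is not an estimate of $\rho$. A 2-design with $Y=(q+1)\dyad v-\I$, as in Ref.~\cite{MDP}, ignores $\tau$. The left side of Eq.~\eqref{eq:b} is then $q\I+(q-1)\tau$, so its cost is $2q-1$.

Our first rule adapts the measurement to $\tau$. Let $\lambda=\frac12(1+\sqrt{4q-3})$. Take a complete set of $q+1$ MUBs \cite{WF} and rotate it so that its first basis diagonalizes $\tau$. Measure the first basis with probability $1/(2\lambda)$, and otherwise measure one of the other $q$ bases chosen uniformly. On outcome $v$, set
\begin{equation}
Y=\begin{cases}\lambda\,(2\dyad v-\I)&\text{in the first basis},\\[2pt]
\dfrac{\lambda}{2\lambda-1}\,(2q\dyad v-\I)&\text{in the other bases}.\end{cases}\label{eq:rule}
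\end{equation}

Our second rule always measures in a Haar-random basis and adapts only $Y$. Its cost involves the constant $\gamma$ defined by
\begin{equation}
\frac1\gamma=\min_{0\le s\le1}\int_0^\infty\frac{xe^{-x}}{1-s+sx}\,dx.\label{eq:gamma}
\end{equation}
Numerically, the minimizer is $s\approx0.58$ and $\gamma\approx1.243$. The proofs do not use these numerical values.

\begin{proposition}\label{prop:rules}
We have $1<\gamma<2$. The rule \eqref{eq:rule} has cost
\[
\kappa_{\rm ad}(q)=q-\tfrac12+\sqrt{q-\tfrac34}.
\]
There is also a rule that measures in a Haar-random basis for every $\tau$ and has cost
\[
\kappa_{\rm na}(q)=\min\{2q-1,\ \gamma q+C\log q\}.
\]
\end{proposition}

The proof is in Appendix~\ref{ap:rules}. Fix a rule of cost $\kappa_j$ at each node and put $K=\prod_j\kappa_j$. The protocol has three steps.
\begin{enumerate}
\item For $t=1,\dots,N$, use the matrices $X_1,\dots,X_{t-1}$ obtained so far to form
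\begin{equation}
V_{t-1}=\sum_{i<t}X_i^2,\qquad \tau_t=\frac{\exp(V_{t-1}/4K^2)}{\Tr\exp(V_{t-1}/4K^2)}.\label{eq:weights}
\end{equation}
The nodes then process copy $t$ in order. Node $j$ applies its rule and obtains $Y_j$. Its weight is the normalized marginal on node $j$ of
\begin{equation}
(Y_1\otimes\dots\otimes Y_{j-1}\otimes\I)\,\tau_t\,(Y_1\otimes\dots\otimes Y_{j-1}\otimes\I),\label{eq:marginal}
\end{equation}
or $\I/d_j$ if this matrix vanishes. Set $X_t=Y_1\otimes\dots\otimes Y_M$.
\item Form the linear estimator $\hat L=\frac1N\sum_tX_t$.
\item As in PLS tomography, output the density matrix $\hat\rho$ closest to $\hat L$ in Hilbert--Schmidt norm.
\end{enumerate}
The weight \eqref{eq:weights} emphasizes the directions in which the most variance has accumulated. The \emph{adaptive protocol} uses the first rule at every node, and the nodes exchange only classical messages. The \emph{nonadaptive protocol} uses the second rule. Its measurements are independent Haar-random bases, and the weights enter only in post-processing. Neither protocol needs to know the rank.

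\section{Rigorous error bound}

\begin{theorem}\label{th:main}
Let $\rho$ have rank at most $r$ and let $0<\epsilon\le1$. Then
\begin{equation}
\Prob\big[\norm{\rho-\hat\rho}_1\ge\epsilon\big]\le3d\exp\Big(-\frac{\epsilon^2N}{48\,r^2K}\Big),
\end{equation}
where, for the adaptive and the nonadaptive protocol respectively,
\begin{equation}
K=\prod_j\kappa_{\rm ad}(d_j)\le d\,e^{\sum_jd_j^{-1/2}},\qquad
K=\prod_j\kappa_{\rm na}(d_j)\le\gamma^Md\,e^{C\sum_j(\log d_j)/d_j}.\label{eq:K}
\end{equation}
\end{theorem}

Appendix~\ref{ap:conc} contains the proof. Theorem 1 of Ref.~\cite{MDP} has the same form, with $K=\prod_j(2d_j-1)$ and slightly different numerical constants. The adaptive cost is strictly smaller than $2d_j-1$ at every node size. For nodes of $2$, $4$ and $8$ qubits, the overhead $\kappa_j/d_j$ drops from $1.75$, $1.94$ and $2.00$ to $1.33$, $1.21$ and $1.06$.

The same proof covers states of approximately low rank. Write $\Lambda_r(\rho)$ for the sum of all but the $r$ largest eigenvalues of $\rho$.

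\begin{corollary}\label{cor:error}
Let $\rho$ be any state, and suppose that $\eta=\sqrt{3K\log(3d/\delta)/N}\le1/4$. With probability at least $1-\delta$, we have $\norm{\rho-\hat\rho}_\infty\le2\eta$ and
\[
\norm{\rho-\hat\rho}_1\le4r\eta+2\min\{\Lambda_r(\rho),\Lambda_r(\hat\rho)\}\quad\text{for all }r.
\]
\end{corollary}

To remove the logarithm, we set the largest node aside. Run step 1 on nodes $1,\dots,M-1$ alone, with $K'=\prod_{j<M}\kappa_j$ in place of $K$, and call the resulting matrices $A_t$. Measure node $M$ in a Haar-random basis, with outcome $v_t$. Use $X_t=A_t\otimes[(d_M+1)\dyad{v_t}-\I]$ in step 2. This modification keeps the nonadaptive protocol nonadaptive.

\begin{theorem}\label{th:nolog}
Let $\rho$ have rank at most $r$ and let $\epsilon,\delta\in(0,1)$. Either modified protocol achieves $\norm{\rho-\hat\rho}_1\le\epsilon$ with probability at least $1-\delta$ whenever
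\begin{equation}
N\ge C\,\frac{Kr^2}{\epsilon^2}\Big(1+\frac{\log(d/\delta)}{d_M}\Big).
\end{equation}
\end{theorem}

This is proved in Appendix~\ref{ap:nolog}.

\section{Optimality}

Let $N_{\rm ad}(r,\epsilon)$ be the least number of copies with which a separable protocol learns every state of rank at most $r$ to trace-norm error $\epsilon$ with probability at least $2/3$. Define $N_{\rm na}(r,\epsilon)$ in the same way for nonadaptive separable protocols. The next theorem shows that the base $\gamma$ cannot be lowered by any choice of measurements or estimator. It applies even if the nodes communicate freely while measuring each copy.

\begin{theorem}\label{th:lowerna}
Let $S$ be a nonempty set of nodes. If $3\le r\le2+\prod_{j\notin S}d_j$ and $\epsilon\le c^{|S|}$, then
\begin{equation}
N_{\rm na}(r,\epsilon)\ge c\,\frac{dr^2}{\epsilon^2}\prod_{j\in S}\frac{\gamma}{1+1/d_j}.
\end{equation}
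\end{theorem}

Feedback cannot remove the overhead when the nodes are too small. The following bound extends the Pauli-perturbation argument of Refs.~\cite{ADLY1,ADLY2} from qubits to nodes.

\begin{proposition}\label{prop:lowerad}
If $\epsilon\le c/\sqrt d$, then $N_{\rm ad}(d,\epsilon)\ge c\,d^3\epsilon^{-2}\prod_j\big(1+\frac1{4d_j}\big)$.
\end{proposition}

Both are proved in Appendix~\ref{ap:lower}. We also use Theorem 1.1 of Nayak and Zhou \cite{NZ}: for $1\le r\le d$ and $\epsilon\le c$, every adaptive single-copy protocol for this task, separable or not, needs at least $c\,dr^2/\epsilon^2$ copies.

\begin{corollary}\label{cor:tight}
Suppose that $M\ge2$ and $\sum_jd_j^{-1/2}\le1$, which holds if every node has at least $2\log_2M$ qubits. Then, with universal implied constants,
\begin{align}
N_{\rm ad}(r,\epsilon)&=\Theta\big(dr^2/\epsilon^2\big)&&\text{for }1\le r\le d,\quad\epsilon\le c,\\
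N_{\rm na}(r,\epsilon)&=\Theta\big(\gamma^Mdr^2/\epsilon^2\big)&&\text{for }3\le r\le d_M,\quad\epsilon\le c^M.
\end{align}
The upper bounds hold for all ranks and all $\epsilon<1$.
\end{corollary}

\begin{proof}
Since $\log q\le\sqrt q$, both exponentials in Eq.~\eqref{eq:K} are bounded. The hypothesis also gives $M\le\sqrt{d_M}$, so $\log d\le M\log d_M\le d_M$. Theorem~\ref{th:nolog} now gives the upper bounds. The lower bounds are Ref.~\cite{NZ} and Theorem~\ref{th:lowerna} with $S=\{1,\dots,M-1\}$.
\end{proof}

In this regime the adaptive protocol improves Eq.~\eqref{eq:old} by a factor of order $2^M\log d$, and no single-copy protocol can improve it further. For equal nodes, Proposition~\ref{prop:lowerad} shows that attaining the global rate at all ranks and accuracies requires $\log_2M-\mathcal O(1)$ qubits per node. Our node size is thus asymptotically optimal within a factor of two.

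\section{Entanglement estimation}

For a bipartition of the nodes, the negativity is $\mathcal N(\rho)=(\norm{\rho^{\top_2}}_1-1)/2$. Ref.~\cite{MDP} bounds its error by $\norm{\rho-\hat\rho}_1/2$, taking the trace norm to be invariant under partial transposition. We cannot use that bound, because it fails in general: a maximally entangled state of Schmidt rank four has negativity $3/2$ and lies within trace-norm distance $2$ of a product state.

Partial transposition does preserve the Hilbert--Schmidt norm. If $\rho$ has rank at most $r$, then on the event of Corollary~\ref{cor:error},
\begin{equation}
|\mathcal N(\rho)-\mathcal N(\hat\rho)|^2\le\frac d4\norm{\rho-\hat\rho}_2^2\le\frac d4\norm{\rho-\hat\rho}_1\norm{\rho-\hat\rho}_\infty\le\frac{6\,rdK}{N}\log\frac{3d}{\delta}.
\end{equation}
The reduction in $K$ therefore carries over to certifying remote entanglement.

\section{Conclusions}

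On nodes of logarithmic size, classical feedback replaces remote entanglement in single-copy tomography at a constant cost in samples. Without feedback, each large node multiplies the high-accuracy cost at small rank $r\ge3$ by $\gamma$, and Haar-random local bases attain this value.

The adaptive protocol is more demanding than that of Ref.~\cite{MDP}. Each node must hold its state while the earlier nodes are measured, and must apply a general unitary with $\mathcal O(d_j^2)$ gates. This gate count is polynomial in $M$ at the threshold size. Both protocols also require a $d\times d$ matrix exponential for each copy.

Several cases remain open. We have not located the threshold between $\log_2M$ and $2\log_2M$ qubits per node. Below it our bounds are not always the best available: on single-qubit nodes, Refs.~\cite{Grewal,ADLY1} do better at $r=1$ and $r=d$. Finally, we have not determined the nonadaptive complexity at moderate accuracy or at ranks much larger than $d_M$.

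\appendix

\section{Linear estimator}\label{ap:rules}

We first prove Proposition~\ref{prop:rules}, and then show that the costs of the nodes multiply.

\subsection{The adaptive rule}

Let $A_0$ be the diagonal part of $A$ in the first basis. A complete set of MUBs satisfies $\sum_v\ev Av\dyad v=A+\Tr(A)\I$. The first basis contributes $A_0-\frac12\Tr(A)\I$ to the left side of Eq.~\eqref{eq:a}. Each other basis has probability $(2\lambda-1)/(2\lambda q)$, so together they contribute
\[
\frac1{2q}\Big[2q\big(A+\Tr(A)\I-A_0\big)-q\Tr(A)\I\Big]=A-A_0+\tfrac12\Tr(A)\I.
\]
This proves Eq.~\eqref{eq:a}.

In the first basis $Y^2=\lambda^2\I$. In the other bases $\ev\tau v=1/q$, so
\[
\Tr(\tau Y^2)=\frac{\lambda^2}{(2\lambda-1)^2}\Big(\frac{4q^2-4q}{q}+1\Big)=\lambda^2.
\]
Thus Eq.~\eqref{eq:b} holds with $\kappa=\lambda^2=q-1+\lambda=\kappa_{\rm ad}(q)$. Eq.~\eqref{eq:c} follows from $\lambda\ge1$ and $2q-1\le2(q-1)+\lambda=\lambda(2\lambda-1)$.

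\subsection{The nonadaptive rule}

\emph{The constant.} Let $\xi$ be exponential with mean one, and put $\phi(s)=\E[\xi/(1-s+s\xi)]$. This function is continuous and strictly convex on $[0,1]$, with $\phi(0)=\phi(1)=1$. Its minimizer, denoted $s$ from now on, is therefore interior, and $\gamma>1$. Cauchy--Schwarz gives $1\le\phi(s)\,\E[\xi(1-s+s\xi)]=\phi(s)(1+s)$, so $\gamma<2$.

Set $g(x)=\gamma/(1-s+sx)$. Then
\begin{equation}
\E[\xi g(\xi)]=1,\qquad\E[\xi g(\xi)^2]=\E[\xi^2g(\xi)^2]=\gamma.\label{eq:g}
\end{equation}
Indeed, the last two expectations are equal because $\phi'(s)=0$, and their average with weights $1-s$ and $s$ is $\gamma\E[\xi g(\xi)]$. The constant $b=\sup_{x\ge0}xg(x)^2$ is finite.

\emph{The estimator.} Work in an eigenbasis of $\tau$, with eigenvalues $p_1\ge\dots\ge p_q$, and put $T_k=\sum_{i>k}p_i$. Let $k\ge0$ be the least integer such that
\begin{equation}
p_{k+1}\le(\gamma-1)T_k+1/q.\label{eq:k}
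\end{equation}
It exists because $p_q\le1/q$. For $i<k$ we have $T_{i+1}\le(2-\gamma)T_i\le e^{-(\gamma-1)}T_i$. If $k\ge1$, we also have $T_{k-1}\ge p_k>1/q$. Hence $(\gamma-1)k\le1+\log q$.

Consider first the POVM $\dyad z\,\mu(dz)$, where $\mu$ is the standard complex Gaussian measure on $\mathbb C^q$. Put $\xi_i=|z_i|^2$. Let $f_i=g(\xi_i)z_i$ for $i\le k$ and $f_i=z_i$ for $i>k$. Define
\[
\tilde Y_{il}=f_i\bar f_l\quad(i\ne l),\qquad\tilde Y_{ii}=\xi_i-1.
\]
Under $\mu$ the $\xi_i$ are independent exponential variables, and the phases are independent and uniform. Since $\E_\mu[\bar z_if_i]=1$ and $\E_\mu[\xi_a(\xi_i-1)]=\delta_{ai}$, we get $\E_\mu[\ev Az\tilde Y_{il}]=A_{il}$. This is Eq.~\eqref{eq:a}.

\emph{The variance.} The quantity
\[
\Tr(\tau\tilde Y^2)=\sum_ip_i\Big[(\xi_i-1)^2+|f_i|^2\sum_{l\ne i}|f_l|^2\Big]
\]
does not depend on the phases. The operator in Eq.~\eqref{eq:b} is therefore diagonal, with entries $\E_a\Tr(\tau\tilde Y^2)$, where $\E_a[\,\cdot\,]=\E_\mu[\xi_a\,\cdot\,]$. The $\xi_i$ remain independent under $\E_a$, and $\E_a(\xi_i-1)^2\le3$. By Eq.~\eqref{eq:g}, $\E_a|f_i|^2$ equals $\gamma$ for $i\le k$, and it equals $1+\delta_{ai}$ for $i>k$. Consequently,
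\[
\sum_{l\ne i}\E_a|f_l|^2\le q+(\gamma-1)k,\qquad
\sum_ip_i\E_a|f_i|^2\le\gamma-(\gamma-1)T_k+p_{k+1}\le\gamma+\frac1q,
\]
where the last step is Eq.~\eqref{eq:k}. Each diagonal entry is thus at most
\[
3+(\gamma+1/q)(q+1+\log q)\le\gamma q+C\log q.
\]

\emph{The norm.} Write $\tilde Y=\dyad f+\sum_{i\le k}(\xi_i-|f_i|^2)\dyad i-\I$. Bounding the positive matrix $\dyad f+\sum_{i\le k}\xi_i\dyad i$ by its trace gives
\[
-(1+b)\I\preceq\tilde Y\preceq(\norm z^2+bk)\I.
\]
For every input state, the direction $v=z/\norm z$ is distributed, up to a phase, as the outcome of a Haar-random basis measurement. The squared length $\norm z^2$ is independent of $v$ and has the Gamma distribution of shape $q+1$. The matrix $\tilde Y$ does not depend on the global phase. Let $Y(v)$ be its average over the length. Averaging preserves Eq.~\eqref{eq:a}, and it preserves Eq.~\eqref{eq:b} because $Y\mapsto\Tr(\tau Y^2)$ is convex. It also gives $\norm Y_\infty\le q+C\log q$.

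When $2q-1$ is the smaller cost, we use $Y=(q+1)\dyad v-\I$ instead. This proves Proposition~\ref{prop:rules}.

\subsection{Combining the nodes}

Write $\E_{t-1}$ for expectation conditional on the first $t-1$ copies.

\begin{lemma}\label{lem:chain}
We have $\E_{t-1}X_t=\rho$, $\ \E_{t-1}\Tr(\tau_tX_t^2)\le K$ and $\norm{X_t}_\infty\le K$.
\end{lemma}

\begin{proof}
For fixed $\tau_t$, the mean of $X_t$ is a linear function of the input matrix. It suffices to show that this function fixes every product matrix. Integrate over the outcome of node $M$ first. By Eq.~\eqref{eq:a}, this returns the last tensor factor, whatever the earlier outcomes were. Then continue with nodes $M-1,\dots,1$.

Let $w_j=\Tr[\tau_t(Y_1^2\otimes\dots\otimes Y_j^2\otimes\I)]$, with $w_0=1$. If $\tau$ is the weight used by node $j$, Eq.~\eqref{eq:marginal} gives $w_j=w_{j-1}\Tr(\tau Y_j^2)$. By Eq.~\eqref{eq:b}, the conditional mean of the last factor is at most $\kappa_j$, whatever the conditional state of node $j$. Hence $\E_{t-1}w_M\le K$. The norm bound follows from Eq.~\eqref{eq:c}.
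\end{proof}

\section{Concentration inequality}\label{ap:conc}

Lemma~\ref{lem:chain} controls the variance only along $\tau_t$. The weights \eqref{eq:weights} convert this into a bound in every direction.

\begin{lemma}\label{lem:variance}
$\Prob\big[\norm{V_N}_\infty>\frac54NK\big]\le d\,e^{-N/(36K)}$.
\end{lemma}

\begin{proof}
Let $\Phi_t=\Tr\exp(V_t/4K^2)$. Since $0\preceq X_t^2\preceq K^2\I$, we have $\exp(X_t^2/4K^2)\preceq\I+(e^{1/4}-1)X_t^2/K^2$. The Golden--Thompson inequality gives
\[
\Phi_t\le\Phi_{t-1}\big[1+(e^{1/4}-1)\Tr(\tau_tX_t^2)/K^2\big].
\]
By Lemma~\ref{lem:chain}, $\E\Phi_N\le d\exp[(e^{1/4}-1)N/K]$. On the event in question, $\Phi_N\ge\exp[5N/(16K)]$. Markov's inequality concludes the proof, because $\frac5{16}-(e^{1/4}-1)>\frac1{36}$.
\end{proof}

The next lemma follows Tropp's method for matrix martingales \cite{Tropp}. It uses this consequence of Lieb's concavity theorem: for a fixed Hermitian $H$ and a random Hermitian $W$,
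\begin{equation}
\E\Tr\exp(H+W)\le\Tr\exp(H+\log\E e^W).\label{eq:lieb}
\end{equation}

\begin{lemma}\label{lem:martingale}
Let $X_t$ be any adapted sequence of Hermitian $d\times d$ matrices with $\E_{t-1}X_t=\rho$ and $\norm{X_t}_\infty\le K$. For $0<\eta\le1/4$,
\[
\Prob\Big[\big\|\textstyle\sum_t(X_t-\rho)\big\|_\infty\ge N\eta\ \text{ and }\ \big\|\sum_tX_t^2\big\|_\infty\le\frac54NK\Big]\le2d\,e^{-N\eta^2/(3K)}.
\]
\end{lemma}

\begin{proof}
Let $\theta=\pm2\eta/(3K)$, so that $\norm{\theta X_t}_\infty\le1/6$. For $|x|\le1/6$ we have $x-\log(1+x)\le x^2/(2-2|x|)\le\frac35x^2$. Therefore
\[
\E_{t-1}\exp\big(\theta X_t-\tfrac35\theta^2X_t^2\big)\preceq\I+\theta\rho\preceq e^{\theta\rho}.
\]
The logarithm is operator monotone and the trace exponential is monotone. Applying Eq.~\eqref{eq:lieb} conditionally for $t=N,\dots,1$ thus gives
\[
\E\Tr\exp\Big(\theta\sum_t(X_t-\rho)-\tfrac35\theta^2\sum_tX_t^2\Big)\le d.
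\]
On the event in the lemma, for one of the two signs, the exponent has an eigenvalue at least $|\theta|N\eta-\frac34\theta^2NK=N\eta^2/(3K)$. Apply Markov's inequality to each sign.
\end{proof}

For $\eta\le1/4$ we have $\eta^2/3<1/36$, so the two lemmas yield
\begin{equation}
\Prob\big[\norm{\hat L-\rho}_\infty\ge\eta\big]\le3d\,e^{-N\eta^2/(3K)}.\label{eq:op}
\end{equation}
The conversion to trace norm is due to Gu\c t\u a et al.\ \cite{Guta}. We include a proof because our $\hat L$ need not have unit trace.

\begin{lemma}\label{lem:projection}
If $\norm{\hat L-\rho}_\infty\le\eta$, then $\norm{\hat\rho-\rho}_\infty\le2\eta$ and $\norm{\hat\rho-\rho}_1\le4r\eta+2\min\{\Lambda_r(\rho),\Lambda_r(\hat\rho)\}$ for every $r$.
\end{lemma}

\begin{proof}
The projection is $\hat\rho=(\hat L-x\I)_+$, with $x$ fixed by $\Tr\hat\rho=1$. Weyl's inequalities give $\Tr(\hat L-\eta\I)_+\le1\le\Tr(\hat L+\eta\I)_+$, so $|x|\le\eta$. The eigenvalues of $\hat L-\hat\rho$ are $\min\{\ell,x\}$, where $\ell\ge-\eta$ runs over the eigenvalues of $\hat L$. Thus $\norm{\hat L-\hat\rho}_\infty\le\eta$, which proves the first claim.

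The matrix $\rho-\hat\rho$ is traceless, so its trace norm is twice the sum of its positive eigenvalues. Its $i$-th largest eigenvalue is at most $2\eta$, and also at most the $i$-th largest eigenvalue of $\rho$. This gives the bound with $\Lambda_r(\rho)$. Exchanging $\rho$ and $\hat\rho$ gives the other.
\end{proof}

Eq.~\eqref{eq:op} and Lemma~\ref{lem:projection} prove Corollary~\ref{cor:error}. Taking $\eta=\epsilon/(4r)$ proves Theorem~\ref{th:main}.

\section{Removing the logarithm}\label{ap:nolog}

Put $q=d_M$. We need a moment comparison of the kind developed for Gaussian matrices with operator coefficients by Haagerup and Thorbj\o rnsen \cite{HT} and by Buchholz \cite{Buchholz}.

\begin{lemma}\label{lem:moments}
Let $B_t$ be finitely many Hermitian $d'\times d'$ matrices with $\norm{B_t}_\infty\le1$ and $\norm{\sum_tB_t^2}_\infty\le m$, where $m$ is a positive integer. Let $H_t=\dyad{g_t}-\I$ for independent standard complex Gaussian vectors $g_1,g_2,\ldots\in\mathbb C^q$. For even $p$,
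\[
\E\Tr\Big(\sum_tB_t\otimes H_t\Big)^p\le d'\,\E\Tr\Big(\sum_{t=1}^mH_t\Big)^p\le d'q\,\Big[C\big(\sqrt{m(q+p)}+q+p\big)\Big]^p.
\]
\end{lemma}

\begin{proof}
By Wick's formula, $\E\bigotimes_{i=1}^p\dyad{g_{t_i}}$ is the sum of the permutation operators of those $\pi\in S_p$ for which $i\mapsto t_i$ is constant on the cycles of $\pi$. By inclusion and exclusion, subtracting the identities removes exactly the permutations with a fixed point. Hence
\[
\E\Tr\Big(\sum_tB_t\otimes H_t\Big)^p=\sum_{\pi\text{ without fixed points}}w_\pi\Tr\sum_{t\text{ constant on cycles}}B_{t_1}\cdots B_{t_p},
\]
where $w_\pi>0$ is a power of $q$ whose exponent depends only on $\pi$.

Give each cycle an auxiliary register with basis $|t\rangle$. The inner sum then factors as a product of $p$ operators, each acting as the identity on the other registers. The operator is $\sum_tB_t\otimes\langle t|$ at the leftmost position of a cycle, $\sum_tB_t\otimes|t\rangle$ at the rightmost, and $\sum_tB_t\otimes\dyad t$ at its other positions. Their norms are at most $\sqrt m$, $\sqrt m$ and $1$. The trace is therefore at most $d'm^{\#\text{cycles}}$ in modulus. For $m$ scalar coefficients equal to one, the inner sum is exactly $m^{\#\text{cycles}}$. This proves the first inequality.

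The standard bound for Gaussian sample covariances \cite[Theorem 4.6.1]{Vershynin}, applied in $\mathbb R^{2q}$, gives $\norm{\sum_{t\le m}H_t}_\infty\le C(\sqrt{m(q+u)}+q+u)$ with probability at least $1-2e^{-u}$. Integrating this tail proves the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:nolog}]
Given the outcomes of the other nodes on copy $t$, node $M$ is in some conditional state. Draw an eigenvector $e_t$ of this state with probability equal to its eigenvalue. Then draw $v_t$ with density $q|\ip{e_t}v|^2$ relative to the uniform measure. This reproduces the law of the experiment. The $v_t$ never enter the weights, so they are independent conditional on the whole sequence $(A_t,e_t)_t$. Write $N(\hat L-\rho)=S_1+S_2$, where
\[
S_1=\sum_t\big(A_t\otimes\dyad{e_t}-\rho\big),\qquad
S_2=\sum_tA_t\otimes\big[(q+1)\dyad{v_t}-\I-\dyad{e_t}\big].
\]

Let $\eta=\epsilon/(4r)$. The terms of $S_2$ have conditional mean zero, and $\E_{t-1}X_t=\rho$ by the proof of Lemma~\ref{lem:chain}. Hence $\E_{t-1}[A_t\otimes\dyad{e_t}]=\rho$. Moreover, $(A_t\otimes\dyad{e_t})^2\preceq A_t^2\otimes\I$. Apply Lemma~\ref{lem:variance} to $A_t$ and Lemma~\ref{lem:martingale} to $A_t\otimes\dyad{e_t}$. Except with probability $3d\exp[-N\eta^2/(12K')]$, they give
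\begin{equation}
\big\|\textstyle\sum_tA_t^2\big\|_\infty\le\frac54NK'\quad\text{and}\quad\norm{S_1}_\infty\le N\eta/2.\label{eq:good}
\end{equation}
Condition on a sequence $(A_t,e_t)_t$ satisfying Eq.~\eqref{eq:good}.

We now express $S_2$ through Gaussian vectors. Fix a unit vector $e$, and let $G$ be a standard complex Gaussian $q\times2$ matrix. Choose a $2\times2$ unitary $U$, depending only on $e^\dagger G$, such that $e^\dagger GU=(\norm{e^\dagger G},0)$. Call the columns of $GU$ $z$ and $h$. Then $GG^\dagger=\dyad z+\dyad h$. The vector $h$ and the component of $z$ in $e^\perp$ are independent standard Gaussians in $e^\perp$. Both are independent of $|\ip ez|^2$, which has the Gamma distribution of shape two.

Up to a global phase, $z$ therefore has law $|\ip ez|^2\mu(dz)$. Its direction $v$ has density $q|\ip ev|^2$, and its squared length is independent of $v$ with mean $q+1$. Thus
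\[
\E\big[GG^\dagger-2\I\,\big|\,v\big]=(q+1)\dyad v-\I-\dyad e.
\]
It follows that $S_2$ is distributed as a conditional expectation of $\sum_tA_t\otimes(G_tG_t^\dagger-2\I)$, with independent $G_t$.

By Jensen's inequality, Lemma~\ref{lem:moments} bounds $\E\Tr(S_2/K')^p$. Here $d'=d/q$, each $A_t/K'$ is listed twice, and $m=\lceil5N/(2K')\rceil$. Let $p$ be the least even integer with $p\ge\log(2d/\delta)$. Markov's inequality shows that
\[
\norm{S_2}_\infty\le CK'\big(\sqrt{m(q+p)}+q+p\big)
\]
except with probability $de^{-p}\le\delta/2$.

Suppose that $N\ge C'K'(q+p)/\eta^2$ for a sufficiently large constant $C'$. Then this bound is at most $N\eta/2$, and Eq.~\eqref{eq:good} fails with probability at most $\delta/2$. Since $K'q\le K$, the hypothesis of the theorem ensures this condition on $N$. Lemma~\ref{lem:projection} completes the proof.
\end{proof}

\section{Lower bounds}\label{ap:lower}

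Refining a POVM can only help the estimator. We may therefore write each POVM as $\dyad v\,w(dv)$, where $v$ ranges over unit product vectors and $w$ has total mass $d$. The internal randomness of the protocol is counted as part of the data.

We use a trace-norm form of Assouad's lemma \cite{Tsybakov}. Below, ${\rm KL}$ is the relative entropy, and $z^i$ is the sign vector $z$ with coordinate $i$ flipped.

\begin{lemma}\label{lem:assouad}
There is a constant $c_0>0$ with the following property. Let $B_1,\dots,B_D$ be Hilbert--Schmidt orthonormal matrices, let $z$ be uniform in $\{\pm1\}^D$, and let $Z=\sum_iz_iB_i$ satisfy $\E\norm Z_4^4\le3D^2/R$. Suppose that from data with law $P_z$ one can compute $\hat Z$ with $\norm{\hat Z-Z}_1\le c_0\sqrt{DR}$, with probability at least $2/3$. Then $\E_{z,i}\,{\rm KL}(P_z\|P_{z^i})\ge2/25$ for a uniform index $i$.
\end{lemma}

\begin{proof}
Call $z$ good if $\norm Z_4^4\le300D^2/R$. This has probability at least $0.99$. Let $\tilde z$ be a good vector whose matrix $\tilde Z$ is closest to $\hat Z$ in trace norm. If $z$ is good and the estimate succeeds, H\"older's inequality gives
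\[
4\,\#\{i:\tilde z_i\ne z_i\}=\norm{\tilde Z-Z}_2^2\le\norm{\tilde Z-Z}_1^{2/3}\norm{\tilde Z-Z}_4^{4/3}\le Cc_0^{2/3}D\le D/5
\]
for small $c_0$. The expected fraction of wrong signs is thus at most $\frac13+0.01+0.05<\frac25$. On the other hand, sign $i$ is wrong with probability at least $\frac12[1-\E_z{\rm TV}(P_z,P_{z^i})]$. The average total variation distance is therefore at least $1/5$. Pinsker's and Jensen's inequalities give the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lowerna}}

The idea is to hide a signal under a rank-two state whose statistics resemble those of a full-rank product state.

\emph{The states.} Put $R=r-2$ and $d_*=\prod_{j\notin S}d_j$, so that $R\le d_*\le d/2$. Take a unit vector $u_j$ on each node $j\in S$, and orthonormal vectors $b_1,\dots,b_R$ on the remaining nodes. Rotate them by independent Haar-random unitaries, one for each node. Set $\psi_a=(\bigotimes_{j\in S}u_j)\otimes b_a$ and $\Pi=\sum_a\dyad{\psi_a}$. Let $e_1,\dots,e_L$ be an orthonormal basis of the kernel of $\Pi$, where $L=d-R\ge d/2$. With $s$ the minimizer in Eq.~\eqref{eq:gamma}, define
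\[
\omega=\bigotimes_{j\in S}\Big[(1-s)\frac{\I}{d_j}+s\dyad{u_j}\Big]\otimes\frac{\I}{d_*},\qquad
\sigma=\frac{\dyad{g_1}+\dyad{g_2}}{\norm{g_1}^2+\norm{g_2}^2},
\]
where $g_1,g_2$ are independent centered complex Gaussian vectors with covariance $\omega$.

Let $\beta=3\epsilon/c_0$. For small enough $c$, the hypothesis $\epsilon\le c^{|S|}$ gives
\begin{equation}
4\beta^2\le[(1-s)/\gamma]^{|S|}.\label{eq:beta}
\end{equation}
For $z\in\{\pm1\}^{L\times R}$, put
\[
\varphi_a=\sqrt{1-\beta^2}\,\psi_a+\frac\beta{\sqrt L}\sum_xz_{xa}e_x,\qquad
\rho_z=\frac1{2R}\sum_a\dyad{\varphi_a}+\frac\sigma2.
\]
Each $\rho_z$ is a state of rank at most $r$. We reveal everything except $z$ to the estimator after the measurements.

In the bases $e_x$ and $\psi_a$, the block $(\I-\Pi)(\rho_z-\sigma/2)\Pi$ equals $\beta\sqrt{1-\beta^2}\,Z/(2R\sqrt L)$, where $Z=(z_{xa})$. With $D=LR$, we have $\E\norm Z_4^4=LR(L+R-1)\le2D^2/R$. Taking a block does not increase the trace norm, and $\beta\le1/2$. An $\epsilon$-accurate estimate of $\rho_z$ therefore yields $\hat Z$ with $\norm{\hat Z-Z}_1\le c_0R\sqrt L=c_0\sqrt{DR}$. Lemma~\ref{lem:assouad} applies.

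\emph{Information from one copy.} Let $\varphi_a^{(x)}$ be $\varphi_a$ with its $e_x$ component deleted. Flipping $z_{xa}$ changes $\ev{\rho_z}v$ by at most
\[
\frac{2\beta}{R\sqrt L}\,|\ip v{\varphi_a^{(x)}}|\,|\ip v{e_x}|.
\]
We also have
\[
\ev{\rho_z}v\ge\tfrac12\ev\sigma v,\qquad
\E_z|\ip v{\varphi_a^{(x)}}|^2\le|\ip v{\psi_a}|^2+\frac{\beta^2}L,\qquad
\sum_x|\ip v{e_x}|^2\le1.
\]
Bound the relative entropy by the $\chi^2$ divergence, and average over $z$, $x$, $a$ and the revealed variables. One copy contributes at most
\begin{equation}
\frac{8\beta^2}{R^2L^2}\int w(dv)\,\E\,\frac{\ev\Pi v/R+\beta^2/L}{\ev\sigma v}.\label{eq:info}
\end{equation}
Nonadaptivity is used here: $w$ is independent of the local unitaries and of $\sigma$, so the expectation can be taken at fixed $v$.

\emph{Averaging over $\sigma$.} Fix the local unitaries. The variable $\zeta=\sum_i|\ip v{g_i}|^2/\ev\omega v$ has the Gamma distribution of shape two, so $\E\zeta^{-1}=1$. Gaussian regression on $\ip v{g_i}$ gives
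\[
\E\big[\norm{g_1}^2+\norm{g_2}^2\,\big|\,\zeta\big]=\alpha\zeta+2(1-\alpha),\qquad\alpha=\frac{\ev{\omega^2}v}{\ev\omega v}\in[0,1].
\]
Consequently $\E[1/\ev\sigma v]=(2-\alpha)/\ev\omega v\le2/\ev\omega v$.

\emph{Averaging over the local unitaries.} Put $y_j=d_j|\ip{v_j}{u_j}|^2$ for $j\in S$. These variables are independent, and $\ev\omega v=d^{-1}\prod_{j\in S}(1-s+sy_j)$. Given the $y_j$, the mean of $\ev\Pi v/R$ is $d^{-1}\prod_{j\in S}y_j$. The expectation in Eq.~\eqref{eq:info} is thus at most
\begin{equation}
2\prod_{j\in S}\E\frac{y_j}{1-s+sy_j}+4\beta^2(1-s)^{-|S|}.\label{eq:two}
\end{equation}
Let $G$ be an independent Gamma variable of shape $d_j$, scaled to have mean one. Then $y_jG$ is exponential with mean one, and $\E G^2=1+1/d_j$. At fixed $y_j$, Cauchy--Schwarz gives
\[
1\le\E_G\Big[\frac G{1-s+sy_jG}\Big]\,\E_G[G(1-s+sy_jG)]\le\E_G\Big[\frac G{1-s+sy_jG}\Big]\Big(1+\frac1{d_j}\Big)(1-s+sy_j).
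\]
Multiplying by $y_j/(1-s+sy_j)$ and averaging, we obtain
\[
\E\frac{y_j}{1-s+sy_j}\le\frac{1+1/d_j}\gamma.
\]
Together with Eq.~\eqref{eq:beta}, this bounds Eq.~\eqref{eq:two} by $3\prod_{j\in S}[(1+1/d_j)/\gamma]$. Relative entropy adds over the copies, $w$ has mass $d$, and $L\ge d/2$. Hence
\[
\frac2{25}\le\frac{96N\beta^2}{R^2d}\prod_{j\in S}\frac{1+1/d_j}\gamma.
\]
Since $R\ge r/3$ and $\beta=3\epsilon/c_0$, the theorem follows.\qed

\subsection{Proof of Proposition~\ref{prop:lowerad}}

Let $W_1,\dots,W_D$ be the Pauli strings that differ from the identity on every node, so $D=\prod_j(d_j^2-1)$. Take $B_i=W_i/\sqrt d$ and $R=d$. At most $3D^2$ terms survive in $\E\Tr Z^4$, each of modulus at most $1/d$. The moment condition of Lemma~\ref{lem:assouad} therefore holds.

Put $\rho_z=\I/d+hZ$ with $h=\epsilon/(c_0\sqrt{Dd})$. For $\epsilon\le c_0/(2\sqrt d)$ we have $\norm{hZ}_\infty\le h\sqrt D\le1/(2d)$, so $\rho_z$ is a state and $\rho_z\succeq\I/(2d)$. An $\epsilon$-accurate estimate of $\rho_z$ gives the estimate of $Z$ required by the lemma.

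Every unit product vector satisfies $\sum_i\ev{W_i}v^2=\prod_j(d_j-1)$. For every $z$ and every separable POVM, the $\chi^2$ divergence between the outcome laws under $\rho_z$ and $\rho_{z^i}$, averaged over $i$, is thus at most
\[
\frac{8h^2}D\int w(dv)\sum_i\ev{W_i}v^2=\frac{8\epsilon^2}{c_0^2D^2}\prod_j(d_j-1).
\]
In the chain rule for ${\rm KL}(P_z\|P_{z^i})$, the history is drawn from $P_z$, which does not depend on $i$. The bound therefore adds over the copies for adaptive protocols too. Lemma~\ref{lem:assouad} gives
\[
N\ge\frac c{\epsilon^2}\prod_j(d_j-1)(d_j+1)^2\ge\frac{c\,d^3}{\epsilon^2}\prod_j\Big(1+\frac1{4d_j}\Big),
\]
where the last step uses $d_j\ge2$.\qed

\end{document}
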